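# A Short Packing Proof of Four Integrality Results for the Directed Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The *directed Steiner tree* problem asks for a cheapest set of arcs through which every terminal of a digraph can reach a given root. Its directed cut relaxation is known to be integral in four cases: there are two terminals, every vertex is a terminal, the digraph is acyclic with at most two non-terminals, or the digraph is series-parallel. Abdi, Feldmann, Guenin, Könemann and Sanità [SIAM J. Discrete Math., 2016] derived all four from Lehman's theorem on minimally non-ideal clutters.

We give a short elementary proof, by showing more: in each of the four cases, if every cut separating a terminal from the root has at least $k$ arcs, then there are $k$ arc-disjoint Steiner trees. The first two cases follow from a classical argument of Lovász. The other two follow from one induction, which removes a vertex with at most two neighbours and puts it back greedily.

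## 1 Introduction

An instance of the *directed Steiner tree* problem consists of a digraph $D=(V,A)$, non-negative weights on its arcs, a set $R\subseteq V$ of *terminals* and a *root* $r\in R$. The members of $V-R$ are the *Steiner vertices*. One seeks a lightest *Steiner tree*, meaning a minimal set of arcs that contains a dipath from each terminal to $r$. We allow parallel arcs. Loops lie in no cut, and we assume there are none.

For $U\subseteq V$, let $\delta^+(U)$ be the set of arcs leaving $U$ and let $d(U)=|\delta^+(U)|$. Call $U$ a *Steiner set* if it contains a terminal but not the root. The feasible region of the directed cut relaxation is

$$
Q:=\Big\{x\in\mathbb{R}_+^A:\ \sum_{a\in\delta^+(U)}x_a\ge 1\ \text{ for every Steiner set } U\Big\}.
$$

Keeping only the inclusionwise minimal cuts, as is done in [1], gives the same polyhedron. The *underlying graph* of $D$ is the simple graph on $V$ in which two vertices are adjacent when some arc joins them. If it has no $K_4$ minor, then $D$ is *series-parallel*. Our subject is the main theorem of [1].

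**Theorem 1** (Abdi, Feldmann, Guenin, Könemann and Sanità [1]). *The polyhedron $Q$ is integral in each of the following cases:*

- *(i) $|R|=2$* (Ford and Fulkerson [7]),
- *(ii) $R=V$* (Edmonds [5], Fulkerson [8]),
- *(iii) $D$ is acyclic and $|V-R|\le 2$,*
- *(iv) $D$ is series-parallel* (Prodon, Liebling and Gröflin [11], Schaffers [12], Goemans [9]).

We prove this by packing trees. Scale a rational point of $Q$ by a common denominator $k$ and read it as a digraph with parallel arcs. If this digraph has $k$ arc-disjoint Steiner trees, then the point is an average of integer points of $Q$.

The main step is to find such a packing in case (iv). We ask that the trees visit every vertex as often as the cuts allow, up to $k$ times, and we ask the same of every *pair of adjacent vertices*. With this addition the statement passes through a direct induction, which does not distinguish terminals from Steiner vertices. Case (iii) then reduces to the same statement. Beyond elementary facts about graphs and polyhedra, the only result we quote is Dirac's theorem that minimum degree three forces a $K_4$ minor.

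### 1.1 Related work and outline

The proof in [1] studies a minimally non-ideal minor of the clutter of Steiner cuts. It rests on Lehman's structure theorem and a matrix theorem of Bridges and Ryser, and it introduces marked digraphs to obtain a minor-closed class. For (iv) it goes on to a case analysis of irreducible representations and an extension of Dirac's theorem. None of this is needed here. That proof is the most recent one we know, and it was itself offered as a short alternative to the proofs of (iv) in [9, 11, 12]; our detailed comparison is with [1] only. Induction on vertices of degree two is the standard approach to series-parallel graphs, and such vertices are central in [1] too. Goemans [9] also describes the convex hull of the rooted, not necessarily spanning, arborescences of a series-parallel digraph.

The packing statements in cases (i) and (ii) are the arc version of Menger's theorem and Edmonds' branching theorem [6]. Common generalizations are known; see Schrijver [13]. Our proof of these two cases is Lovász's proof [10] of the branching theorem, worded so as to cover both, and we claim no novelty for it.

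The closest relative of our series-parallel theorem is due to Bang-Jensen, Frank and Jackson [2]. In our orientation, they assume that every non-root vertex with more entering than leaving arcs has $k$ arc-disjoint dipaths to the root. They obtain $k$ arc-disjoint trees that visit each vertex as often as its connectivity to the root allows, up to $k$ times. We borrow the form of this conclusion, as well as the classical splitting-off operation on which their work relies. The degree hypothesis is replaced here by the exclusion of $K_4$, and the conclusion is extended to adjacent pairs. Some hypothesis is necessary: in general digraphs it is NP-hard to decide whether two arc-disjoint Steiner trees exist, even for three terminals [3]. Sun [15] surveys such packing problems. We are not aware of an earlier statement of Theorem 4, or of Theorem 5 in cases (iii) and (iv).

The series-parallel packing theorem is proved in §2. In §3 we state a packing version of Theorem 1 and show that it implies Theorem 1. We prove the packing version in §4 and close with some remarks in §5.

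## 2 Packing trees in series-parallel digraphs

**Theorem 2** (Dirac [4]). *A non-empty simple graph of minimum degree at least three has a $K_4$ minor.*

We need a well-known variant that avoids the root.

**Remark 3.** *Let $G$ be a simple graph with at least two vertices and no $K_4$ minor, and let $r$ be a vertex. Then some vertex other than $r$ has degree at most two.*

*Proof.* Suppose not. If $r$ is isolated, delete it. Otherwise glue three copies of $G$ together at $r$. The resulting graph has minimum degree at least three, so one of its blocks has a $K_4$ minor. But each block is a copy of a block of $G$. $\square$

An *$r$-tree* is a subdigraph that is a tree containing $r$, with all arcs directed towards $r$. It need not be spanning. The *trivial* $r$-tree consists of $r$ alone, and it may occur several times in a list of arc-disjoint $r$-trees. We regard vertices and edges of a graph as sets of one and two vertices, and write $U+v$ for $U\cup\{v\}$.

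Fix an integer $k\ge 0$. For non-empty $X\subseteq V$, define

$$
\lambda(X):=\min\big(\{k\}\cup\{d(U): X\subseteq U\subseteq V-r\}\big).
$$

Note that $\lambda(X)\le\lambda(Y)$ when $X\subseteq Y$. Among any $k$ arc-disjoint $r$-trees, at most $\lambda(X)$ can meet $X$. The next theorem attains this bound for many sets at once.

**Theorem 4.** *Let $D=(V,A)$ be a digraph with root $r$, and let $G$ be a simple graph on $V$ that contains the underlying graph of $D$ and has no $K_4$ minor. Then $D$ has $k$ arc-disjoint $r$-trees such that every vertex or edge $X$ of $G$ meets at least $\lambda(X)$ of them.*

To see why edges are included, take $k=2$ and the digraph with arcs $vy,vz,yr,zr$. After $v$ is removed, putting $yr$ and $zr$ in the same tree would satisfy every vertex, but then $v$ could join only one tree. The requirement for the pair $\{y,z\}$ rules this choice out.

*Proof of Theorem 4.* We use induction on $|V|$. If $V=\{r\}$, take $k$ trivial trees. Otherwise, Remark 3 gives a vertex $v\ne r$ whose set $N$ of neighbours in $G$ has size at most two.

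**Removing $v$.** As long as there are arcs $yv$ and $vz$ with $y\neq z$, replace the two by a new arc $yz$, called a *shortcut*. Call the arcs leaving $v$ that survive this process *spare*. Now delete $v$. Let $D'$ be the resulting digraph, and let $d'$ and $\lambda'$ refer to $D'$. Obtain $G'$ from $G-v$ by making the vertices of $N$ adjacent if there are two of them. Then $G'$ is a minor of $G$, and it contains the underlying graph of $D'$.

**Claim 1.** *The following hold:*

1. *$\lambda'(X)\ge\lambda(X)$ for every non-empty $X\subseteq V-v$;*
2. *$\lambda'(N)\ge\lambda(\{v,y\})$ for every $y\in N$;*
3. *if $N=\{y,z\}$ with $y\ne z$, and there are $s$ spare arcs $vz$, then $\lambda'(y)+s\ge\lambda(\{v,y\})$.*

*Proof.* Let $U\subseteq V-\{v,r\}$. If $U\cap N=\emptyset$ then $d'(U)=d(U)$, and if $N\subseteq U$ then $d'(U)=d(U+v)$. In the remaining case $N=\{y,z\}$ with $y\in U$ and $z\notin U$. Say $D$ has $p$ arcs $yv$ and $q$ arcs $vz$, and $e$ arcs of $D-v$ leave $U$. Then

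$$
d(U)=e+p,\qquad d(U+v)=e+q,\qquad d'(U)=e+\min\{p,q\},
$$

and the number of spare arcs $vz$ is $s=q-\min\{p,q\}$.

So $d'(U)$ always equals $d(U)$ or $d(U+v)$, which gives (1). The equality for $N\subseteq U$ gives (2). In the situation of (3), we have $d'(U)+s\ge d(U+v)$ whenever $y\in U$, which gives (3). $\diamond$

**Putting $v$ back.** Apply the induction hypothesis to $D'$ and $G'$. All shortcuts join the same two vertices, so each of the $k$ trees contains at most one. Replace each shortcut in a tree by the two arcs it came from. This yields $k$ arc-disjoint $r$-trees of $D$, none of which uses a spare arc.

Scan these trees once, taking those with fewer vertices in $N$ first, and apply the following rule:

> If the current tree does not contain $v$, and some arc from $v$ to this tree is not yet used by any tree, then add one such arc to it.

The trees remain arc-disjoint $r$-trees. Let $\mu(X)$ be the number of final trees that meet $X$. Each tree has kept the same vertices outside $v$, so

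$$
\mu(X)\ge\lambda'(X)\quad\text{for every vertex or edge } X \text{ of } G'. \tag{$\star$}
$$

By Claim 1(1), this settles all vertices and edges of $G$ that avoid $v$. Two claims deal with the rest.

**Claim 2.** *$\mu(\{v,y\})\ge\lambda(\{v,y\})$ for every $y\in N$.*

*Proof.* Suppose first that every tree meeting $N$ also meets $\{v,y\}$. As $N$ is a vertex or an edge of $G'$, $(\star)$ and Claim 1(2) give

$$
\mu(\{v,y\})\ge\mu(N)\ge\lambda'(N)\ge\lambda(\{v,y\}).
$$

Otherwise $N=\{y,z\}$, and some final tree $T$ contains $z$ but neither $v$ nor $y$. By the rule, the $s$ spare arcs $vz$ had all been added to trees before $T$ was scanned, one arc to a tree. These $s$ trees contain $v$ and $z$. Since they precede $T$, they have only one vertex in $N$, so they avoid $y$. Now $(\star)$ and Claim 1(3) give

$$
\mu(\{v,y\})\ge\mu(y)+s\ge\lambda'(y)+s\ge\lambda(\{v,y\}).\qquad\diamond
$$

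**Claim 3.** *$\mu(v)\ge\lambda(v)$.*

*Proof.* If every arc leaving $v$ is used, then $\mu(v)=d(v)\ge\lambda(v)$. If some arc $vy$ is unused, then by the rule every tree containing $y$ contains $v$. In that case Claim 2 gives $\mu(v)=\mu(\{v,y\})\ge\lambda(\{v,y\})\ge\lambda(v)$. $\diamond$

This completes the induction. $\square$

## 3 A packing version of the main theorem

We prove the following in §4.

**Theorem 5.** *Let $D$ be a digraph with terminals $R$ and root $r$ that satisfies one of (i)–(iv), and let $k\ge0$ be an integer. If $d(U)\ge k$ for every Steiner set $U$, then $D$ has $k$ arc-disjoint Steiner trees.*

*Proof of Theorem 1, assuming Theorem 5.* Since $Q\subseteq\mathbb{R}^A_+$, it suffices to show that each extreme point $x$ of $Q$ is integral. Choose an integer $k\ge1$ such that $kx$ is integral, and replace every arc $a$ by $kx_a$ parallel copies, possibly none. This preserves each of (i)–(iv), and now at least $k$ arcs leave every Steiner set.

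By Theorem 5, the copies can be partitioned into $k$ classes that each contain a Steiner tree. Let $x^i_a$ be the number of copies of $a$ in class $i$. Then $x^1,\dots,x^k$ are integer points of $Q$ with average $x$. As $x$ is extreme, $x=x^1$. $\square$

## 4 A proof of the packing version

Throughout this section, $d(U)\ge k\ge 1$ for every Steiner set $U$; the case $k=0$ is trivial.

### 4.1 Parts (i) and (ii)

The argument in this subsection is Lovász's [10].

*Proof of Theorem 5, parts (i) and (ii).* For an $r$-tree $T$, let $d_T(U)$ count the arcs that leave $U$ and are not in $T$. Call $T$ *safe* if $d_T(U)\ge k-1$ for every Steiner set $U$. The trivial tree is safe, so there is a maximal safe $r$-tree $T$. Let $W$ be the set of vertices outside $T$. It suffices to show that $W$ contains no terminal, for then we delete the arcs of $T$ and use induction on $k$.

Suppose that $W$ contains a terminal. Call a Steiner set $U$ *tight* if $d_T(U)=k-1$. Among $V$ and the tight sets, choose a minimal set $Z$ such that $Z\cap W$ contains a terminal. Then $Z\cap W$ is a Steiner set, and no arc of $T$ has its tail there. Hence

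$$
d_T(Z\cap W)\ge k>d_T(Z),
$$

so some arc $uv$ goes from $Z\cap W$ to $Z-W$. Adding it to $T$ gives a larger $r$-tree, which is not safe. Thus $uv$ leaves a tight set $U$.

The set $U\cap Z\cap W$ contains a terminal: in case (i) the only terminal other than $r$, and in case (ii) the vertex $u$. Moreover, $U\cap Z$ is tight. This is clear if $Z=V$. Otherwise $U\cap Z$ and $U\cup Z$ are both Steiner sets, and submodularity of the cut function gives

$$
d_T(U\cap Z)\le d_T(U)+d_T(Z)-d_T(U\cup Z)\le k-1.
$$

As $v\in Z-U$, the set $U\cap Z$ contradicts the minimality of $Z$. $\square$

### 4.2 Part (iii)

In an acyclic digraph it does not matter which terminal an arc enters, since every terminal will be connected to the root anyway. This lets us reduce to Theorem 4.

*Proof of Theorem 5, part (iii).* Let $S=V-R$. Obtain $D^*$ from $D$ by deleting all arcs with both ends in $R$, and moving the head of every arc from $S$ to $R$ to the root. Let $d^*$ and $\lambda^*$ refer to $D^*$. Every arc of $D^*$ has an end in $S$, and $|S|\le2$. So among any four disjoint vertex sets, two avoid $S$ and have no arc between them. Hence $D^*$ is series-parallel.

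Let $t\ne r$ be a terminal, and let $m_t$ be the number of deleted arcs with tail $t$. Suppose $t\in U\subseteq V-r$. An arc of $D$ that leaves the Steiner set $(U\cap S)+t$ is either one of these $m_t$ arcs or becomes an arc leaving $U$ in $D^*$. So $d^*(U)\ge k-m_t$, and therefore $\lambda^*(t)\ge k-m_t$.

Apply Theorem 4 to $D^*$ and its underlying graph. Each terminal $t\neq r$ is missed by at most $m_t$ of the $k$ trees. Give each tree that misses $t$ its own deleted arc with tail $t$, and return all moved heads to their original places. We obtain disjoint sets $F_1,\dots,F_k\subseteq A$.

In each $F_i$, an arc leaves every terminal other than $r$, and an arc leaves every Steiner vertex that is entered. So a walk in $F_i$ that starts at a terminal can be continued until it reaches $r$. Since $D$ is acyclic, the walk cannot go on forever. Thus each $F_i$ contains a Steiner tree. $\square$

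### 4.3 Part (iv)

*Proof of Theorem 5, part (iv).* Apply Theorem 4 with $G$ the underlying graph of $D$. Every terminal $t$ has $\lambda(t)=k$, so it lies in all $k$ trees. $\square$

## 5 Concluding remarks

Theorem 1 says that the clutter of Steiner cuts is ideal in cases (i)–(iv), and hence so is its blocker, the clutter of Steiner trees. Since parallel arcs are allowed, Theorem 5 says that in these cases the clutter of Steiner trees has the max-flow min-cut property. For general clutters this is strictly stronger than idealness [14].

In §4.2 the bound $|V-R|\le2$ serves only to show that $D^*$ is series-parallel. The conclusions of Theorems 1 and 5 therefore hold for every acyclic instance whose digraph $D^*$ is series-parallel, whatever the number of Steiner vertices.

On the way to (iii), Abdi et al. prove a lower bound on the number of Steiner vertices in an acyclic representation of a minimally non-ideal clutter, in terms of the sizes of its Steiner trees [1, Theorem 6(iii′)]. That refinement is not part of Theorem 1, and we have not reproved it.
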